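\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Hidden diffusions with unknown noise]{Hidden discrete-time diffusion processes
with unknown noise: one minimax exponent for all noise laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the drift and the diffusion function of a hidden discrete-time
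diffusion can be estimated when the law of the observation noise is unknown. For Gaussian
innovations and coefficients of smoothness $\beta\ge2$, the minimax rate is
$(\log n)^{-\beta/2+o(1)}$ whatever the smoothness of the noise. It is exactly
$(\log n)^{-\beta/2}$ for ordinary smooth noise and for supersmooth noise of order less
than two, such as the log chi-squared noise of stochastic volatility models.

The upper bound is reached by a minimum contrast estimator with no frequency cut-off. The
lower bound holds around every noise law, even if the modulus of the characteristic
function is given, so the polynomial rates of classical deconvolution are lost. They come
back when the innovations are Laplace instead of Gaussian and the diffusion function is
constant. We also prove that three consecutive observations identify the model without any
tail condition on the hidden process.
\end{abstract}

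\maketitle

\section{Introduction}

We consider the hidden discrete-time diffusion
\begin{equation}\label{model}
\left\{\begin{array}{l}
Y_i=X_i+\varepsilon_i,\\
X_{i+1}=b(X_i)+\sigma(X_i)\eta_{i+1},
\end{array}\right.
\end{equation}
in which only $Y_1,\dots,Y_n$ are available. The chain $(X_i)$ is stationary, the
innovations $\eta_i$ are standard Gaussian, and the errors $\varepsilon_i$ are independent
and identically distributed (i.i.d.) with characteristic function $\phi$. The functions $b$
and $\sigma$ are unknown, and so is $\phi$.

Deconvolution methods for \eqref{model} divide by $\phi$ and therefore take it as given.
This is the case for the nonparametric estimators of Comte, Lacour and Rozenholc
\cite{CLR} and for the parametric contrasts of El Kolei \cite{EK} and of El Kolei and
Pelgrin \cite{EP}. In their Remark~2, El Kolei and Pelgrin point out the two limits of the
approach. Knowledge of the noise is seldom available in practice, although they regard it as
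needed for identifiability. Moreover, the rates get worse as the noise gets smoother.

We study what remains of the theory when this knowledge is removed. The model is still
identifiable, and the smoothness of the noise no longer governs the rate.
\begin{enumerate}
\item Three consecutive observations determine $b$, $\sigma$ and $\phi$, with no condition
on the tails of $X_i$ (Theorem~\ref{thm:id}).
\item For an increasing stable drift and a bounded diffusion function of smoothness
$\beta$, a minimum contrast estimator converges at rate $(\log n)^{-\beta/2+\delta}$, for
any $\delta>0$, under every centered noise with a third moment. The $\delta$ disappears
if $|\phi(t)|\ge ce^{-C|t|^\gamma}$ with $\gamma<2$. The noise variance and the stationary
density are estimated faster than any power of $1/\log n$ (Theorem~\ref{thm:up}).
\item No estimator improves on $(\log n)^{-\beta/2}$, around any noise law
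(Theorem~\ref{thm:low}). This includes Laplace noise, for which the rate is a power of $n$
when the law is known.
\item The logarithm is due to the innovations. If they are Laplace and $\sigma$ is constant,
then $b$ is estimated at a polynomial rate under unknown ordinary smooth noise
(Theorem~\ref{thm:lap}).
\end{enumerate}

The closest earlier work is that of Gassiat, Le Corff and Leh\'ericy, who build on the finite
state case of \cite{GR}. In \cite{GLL20} they prove identifiability and consistency for real
hidden chains whose Laplace transform has order of growth less than $3$, under arbitrary noise,
and they ask for rates. In \cite{GLL22} they obtain logarithmic minimax rates for the density
of a signal with tails lighter than Gaussian, which excludes \eqref{model}. Their risk is a
worst case over noises whose characteristic function is controlled only near the origin. For
such noises the rate is logarithmic even when the law is known \cite{Me}, and for compactly
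supported signals they find that not knowing it costs nothing. This leaves open whether a
rough but unknown noise allows polynomial rates. Theorem~\ref{thm:low} shows that in
\eqref{model} it does not.

We borrow three ideas from \cite{GR,GLL20,GLL22,Me}: eliminating the noise by
cross-multiplication, continuing analytically, and comparing zeros. Contrasts built on the
empirical characteristic function of blocks are classical \cite{Fe}. Other identification
results rely on the injectivity of several operators \cite{HSc,HSh} or on homoscedastic
regression errors \cite{SH}. The main ingredients that we believe to be new are the use of the
heat equation along the curve $(b,\sigma^2)$ and the pair of lattice noises behind the lower bound.

\medskip\noindent\textbf{Applications.}
Model \eqref{model} contains the Euler scheme of a scalar diffusion measured with error, and
the stochastic volatility model
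\begin{equation}\label{sv}
R_i=e^{X_i/2}\xi_i,\qquad X_{i+1}=b(X_i)+\sigma(X_i)\eta_{i+1},
\end{equation}
through $Y_i=\log R_i^2$. In \eqref{sv}, an unknown noise means that the law of the return
shock $\xi_i$ is left free.

\medskip\noindent\textbf{Organization of this paper.}
Section~\ref{sec:set} fixes notations and assumptions. Section~\ref{sec:est} introduces the
estimator and states the results. Section~\ref{sec:app} returns to stochastic volatility and
concludes. Complete proofs are in the Appendix, Section~\ref{sec:proofs}.

\section{General setting and assumptions}\label{sec:set}

\subsection{Notations}

We write $g^*(t)=\int e^{itx}g(x)\,dx$ for the Fourier transform and $\star$ for convolution.
The centered Gaussian density with variance $\tau$ is $N_\tau$. We put $v=\sigma^2$ and call
$f$ the stationary density of the chain. The parameter is $\theta=(b,\sigma,\phi)$. For
$\bt=(s,t,u)$ and $\mathbf Y_i=(Y_i,Y_{i+1},Y_{i+2})$, let
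\[
\Phi(\bt)=\E\, e^{i(sX_1+tX_2+uX_3)},\qquad
\Psi_\theta(\bt)=\E\,e^{i\bt\cdot\mathbf Y_1}=\phi(s)\phi(t)\phi(u)\Phi(\bt).
\]
The Markov property gives
\begin{equation}\label{markov}
\Phi(s,t,u)=\big(e^{iub-u^2v/2}\mu_s\big)^*(t),\qquad
\mu_s(y)=\int e^{isx}f(x)N_{v(x)}(y-b(x))\,dx .
\end{equation}
The H\"older norm $\|\cdot\|_{C^\beta}$ on $\R$ is the maximum of the supremum norms of the
derivatives of order less than $\beta$ and of the H\"older constant of the last of them. For a
fixed $R\ge1$, $\|\cdot\|_R$ is the supremum norm on $[-R,R]$. Objects attached to a second
parameter $\tilde\theta$ carry a tilde.

\subsection{Assumptions}

The first assumption holds throughout, except that Theorem~\ref{thm:lap} changes the law of
the innovations.
\begin{itemize}
\item[\textbf{A0}] The chain $(X_i)$ is strictly stationary, and $\eta_{i+1}$ is standard
Gaussian and independent of $(X_j)_{j\le i}$. The errors are i.i.d., centered and independent of
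the chain.
\end{itemize}
Identifiability uses the next two.
\begin{itemize}
\item[\textbf{A1}] The functions $b$ and $\sigma$ are continuous and $\inf\sigma>0$. The
drift $b$ tends to $+\infty$ at one end of $\R$ and to $-\infty$ at the other.
\item[\textbf{A2}] The function $\phi$ does not vanish and $\log|\phi(t)|=o(t^2)$ as $|t|\to\infty$.
\end{itemize}
Rates are uniform over the following classes, where $\beta\ge2$, $L\ge4$ and $0<\gamma<2$.
\begin{itemize}
\item[\textbf{A3}] (Class $\cD$.) We have $\|b'\|_{C^{\beta-1}}\le L$, $\|v\|_{C^\beta}\le L$ and,
for all $x$,
\[
b'(x)\ge 1/L,\qquad v(x)\ge 1/L,\qquad |b(x)|\le(1-1/L)|x|+L .
\]
\item[\textbf{A4}] (Class $\cN$.) We have $\E|\varepsilon_1|^3\le L$.
\item[\textbf{A5}] (Class $\cN_\gamma$.) In addition to \textbf{A4},
$|\phi(t)|\ge L^{-1}e^{-L|t|^\gamma}$ for all $t$.
\end{itemize}
Centering fixes the constant that could otherwise be moved from $\varepsilon_i$ to $X_i$.
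Assumption \textbf{A1} allows an unbounded $\sigma$ and heavy tails. Assumption \textbf{A3} holds
for the Euler scheme, with a small enough step, of a diffusion whose coefficients have bounded
derivatives, whose volatility is bounded above and below, and whose drift pulls back linearly at
infinity. Under \textbf{A4} the noise need not have a density, and $\phi$ may vanish outside a
bounded interval.

\section{Deconvolution estimator with unknown noise}\label{sec:est}

\subsection{The contrast function}

Let $\langle\cdot,\cdot\rangle_\bullet$ and $\|\cdot\|_\bullet$ be the inner product and the norm
of $\mathbb L_2(\R^3)$ with weight $[(1+s^2)(1+t^2)(1+u^2)]^{-1}$.

\begin{definition}[Contrast function]
For $\mathbf y\in\R^3$ put $e_{\mathbf y}(\bt)=e^{i\bt\cdot\mathbf y}$, and define
\[
m_\theta(\mathbf y)=\|\Psi_\theta\|_\bullet^2-2\re\langle\Psi_\theta,e_{\mathbf y}\rangle_\bullet,
\qquad \mathbf P_nm_\theta=\frac1{n-2}\sum_{i=1}^{n-2}m_\theta(\mathbf Y_i).
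\]
\end{definition}

\begin{definition}[Minimum contrast estimator]\label{def:est}
Given a parameter set $\Theta$, the estimator $\hat\theta_n=(\hat b,\hat\sigma,\hat\phi)$ is any
measurable choice in $\Theta$ such that
$\mathbf P_nm_{\hat\theta_n}\le\inf_\Theta\mathbf P_nm_\theta+1/n$. Its stationary density is
$\hat f$ and its noise variance is $\hat s^2_\varepsilon$.
\end{definition}

Such a choice exists, because $\{\Psi_\theta:\theta\in\Theta\}$ has a countable dense subset for
$\|\cdot\|_\bullet$.

\begin{remark}
Under the true parameter $\theta_0$,
$\E\,m_\theta(\mathbf Y_1)=\|\Psi_\theta-\Psi_{\theta_0}\|_\bullet^2-\|\Psi_{\theta_0}\|_\bullet^2$.
The contrast thus has the same quadratic form as that of \cite{EP}, but involves no division by
$\phi$. Triples cannot be replaced by pairs: a linear Gaussian autoregression with Gaussian
noise has three second-order parameters, and a pair reveals only two covariances.
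\end{remark}

\subsection{Asymptotic properties}

\subsubsection{Identifiability}

\begin{theorem}\label{thm:id}
Let two models satisfy \textbf{A0}--\textbf{A2}. If $(Y_1,Y_2,Y_3)$ has the same law in both,
then $b=\tilde b$, $\sigma=\tilde\sigma$ and $\phi=\tilde\phi$.
\end{theorem}

\begin{proof}[Sketch of proof]
A Gaussian density solves the heat equation in its mean and variance. Comparing the two models
therefore produces a bounded solution of the heat equation that vanishes on the curve
$(\tilde b,\tilde v)$, and hence above it. It follows that either $\tilde\phi/\phi$ is an
exponential or $b$ is periodic. See Section~\ref{pf:id}.
\end{proof}

\subsubsection{Rate of convergence}

\begin{theorem}\label{thm:up}
Assume \textbf{A0} and let $\ell_n=\|\hat b-b\|_R+\|\hat\sigma-\sigma\|_R$.
\begin{enumerate}
\item[(i)] If $\Theta=\cD\times\cN_\gamma$, then
$\sup_{\theta\in\Theta}\E_\theta\,\ell_n\le C(\log n)^{-\beta/2}$.
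\item[(ii)] If $\Theta=\cD\times\cN$, then for every $\delta>0$,
$\sup_{\theta\in\Theta}\E_\theta\,\ell_n\le C(\log n)^{-\beta/2+\delta}$.
\end{enumerate}
In both cases, for every $\delta>0$,
\[
\sup_{\theta\in\Theta}\E_\theta\Big[\|\hat f-f\|_\infty+|\hat s_\varepsilon^2-\Var\varepsilon_1|\Big]
\le C\exp\big(-(\log n)^{1/2-\delta}\big).
\]
The constants depend only on $\beta$, $L$, $R$, $\gamma$ and $\delta$.
\end{theorem}

\begin{proof}[Sketch of proof]
When two models nearly give the same law to $(Y_1,Y_2,Y_3)$, there is a function $p$ with
$\Phi\approx e^{p(s)+p(t)+p(u)}\tilde\Phi$. It is holomorphic on a disc and on two sectors around the
real axis. A quantitative form of the heat equation argument shows that $p$ is exponentially small
near the origin. The maximum principle carries this along the sectors, up to frequencies close to
$\sqrt{\log n}$. See Section~\ref{pf:up}.
\end{proof}

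\subsubsection{Optimality}

\begin{theorem}\label{thm:low}
There are centered integer-valued variables $\zeta^+$ and $\zeta^-$ with finite third moments, and a
constant $c_*>0$, such that
\[
|\E e^{it\zeta^+}|=|\E e^{it\zeta^-}|\ge c_*\qquad(t\in\R),
\]
and such that the following holds. Let $h=(24\log n)^{-1/2}$. There are
$(b_\pm,\sigma_\pm)\in\cD$ with
\[
\int_{-1}^1|b_+-b_-|\ge c(\log n)^{-\beta/2},\qquad
\int_{-1}^1|\sigma_+-\sigma_-|\ge c(\log n)^{-\beta/2},
\]
for which, whatever the law of $\varepsilon^0$, the two models with coefficients $(b_\pm,\sigma_\pm)$
and noise $\varepsilon^0+h\zeta^\pm$ (an independent sum) give laws of $(Y_1,\dots,Y_n)$ at total
variation distance at most $C/n$. The constants depend only on $\beta$.
\end{theorem}

\begin{proof}[Sketch of proof]
The two sets of coefficients differ by the sign of an oscillation of period $2h$. A translation by an
odd multiple of $h$ changes that sign. We find a signed combination of such translations that
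reproduces Gaussian densities up to $e^{-c/h^2}$, and we absorb it into the noise. See
Section~\ref{pf:low}.
\end{proof}

Suppose now that the statistician is told the smoothness of the noise. For a centered law with a finite
third moment and characteristic function $\phi_0$, let $\cN[\phi_0]$ be the set of laws in $\cN$ with
$L^{-1}|\phi_0|\le|\phi|\le L|\phi_0|$.

\begin{corollary}\label{cor}
For every such $\phi_0$ and every large enough $L$,
\[
\inf_{\check b}\ \sup_{\theta\in\cD\times\cN[\phi_0]}\E_\theta\|\check b-b\|_R=(\log n)^{-\beta/2+o(1)},
\]
where the infimum is over all estimators. If $|\phi_0(t)|\ge ce^{-C|t|^\gamma}$ for some $\gamma<2$,
the left side lies between two positive multiples of $(\log n)^{-\beta/2}$. The same holds for $\sigma$,
and for all $\mathbb L_q([-R,R])$ norms, $q\ge1$.
\end{corollary}

The last result shows that the obstruction is the smoothness of the innovations.

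\begin{theorem}\label{thm:lap}
Let $\sigma\equiv1$ and let the innovations be Laplace with unit variance. Let $\Theta$ consist of the
drifts allowed by \textbf{A3} and of the noises in $\cN$ with $L^{-1}\le(1+|t|)^d|\phi(t)|\le L$, for a
given $d\ge0$. Then the estimator of Definition~\ref{def:est}, computed in this model, satisfies
\[
\sup_{\theta\in\Theta}\E_\theta\|\hat b-b\|_R\le Cn^{-c},
\]
where $c>0$ depends only on $d$.
\end{theorem}

\begin{proof}
See Section~\ref{pf:lap}.
\end{proof}

\section{Application: stochastic volatility}\label{sec:app}

\subsection{Minimum contrast estimator}

Consider \eqref{sv} with i.i.d.\ shocks $\xi_i$ independent of the chain. We fix their scale by
$\E\log\xi_1^2=0$, so that $\varepsilon_i=\log\xi_i^2$ is centered. For Gaussian shocks, and for Student
shocks with $\nu$ degrees of freedom, we have respectively
\[
|\phi(t)|=\frac1{\sqrt{\cosh\pi t}},\qquad
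|\phi(t)|=\frac{|\Gamma(\frac12+it)\Gamma(\frac\nu2-it)|}{\Gamma(\frac12)\Gamma(\frac\nu2)} .
\]
These laws are supersmooth of order one and belong to $\cN_1$ for large $L$. By Theorem~\ref{thm:up}(i),
a single estimator recovers $b$ and $\sigma$ at rate $(\log n)^{-\beta/2}$ without being told which law
generates the shocks. By Corollary~\ref{cor}, this rate is optimal.

The example of \cite{EP} is the Euler scheme of the Cox--Ingersoll--Ross (CIR) process, with $b$ affine and
$v(x)$ proportional to $x$. If the variance is floored, so that $v(x)$ is proportional to $\max(x,x_0)$ with
$x_0>0$, and if $b$ has a slope in $(0,1)$, then Theorem~\ref{thm:id} applies. The Laplace transform of this
chain is not finite everywhere, so \cite{GLL20} does not cover it.

\subsection{Other methods}

The table compares our rates with the classical $\mathbb L_2$ rates of deconvolution with a known noise law
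\cite{Fan,FT,CLR}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Noise & Known law & Unknown law\\
\hline
$|\phi(t)|\asymp(1+|t|)^{-d}$ & $n^{-\beta/(2\beta+2d+1)}$ & $(\log n)^{-\beta/2}$\\
Log chi-squared & $(\log n)^{-\beta}$ & $(\log n)^{-\beta/2}$\\
Gaussian & $(\log n)^{-\beta/2}$ & $(\log n)^{-\beta/2+o(1)}$\\
\hline
\end{tabular}
\end{center}

\subsection{Summary and Conclusions}

In a hidden discrete-time diffusion, the noise law is not needed for identification, and its variance can
be estimated from the series itself. Knowing it matters for the rate: without it, $b$ and $\sigma$ are as hard
to estimate as under Gaussian noise, whatever the actual noise is.

Several points remain open. For Gaussian or smoother noise we determine the exponent of the rate but not its
exact order. The exponent in Theorem~\ref{thm:lap} is not optimized. Our rates require \textbf{A3}, and none of
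our results covers a diffusion function that vanishes, as in the unfloored CIR scheme. Finally, the contrast is
minimized over an infinite-dimensional set, and we do not study its computation.

\section{Appendix}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are uniform over
the parameter classes and do not depend on $n$.

\subsection{The contrast function}

\begin{lemma}\label{lem:basic}
Under \textbf{A0} and \textbf{A3}:
\begin{enumerate}
\item[(a)] $\Phi$ is entire and $|\Phi(\mathbf z)|\le e^{C(1+|\mathbf z|^2)}$;
\item[(b)] $f(x)\ge e^{-C(1+x^2)}$, $|f^{(j)}(x)|\le C_je^{-cx^2}$ for all $j\ge0$, and
$|f'(x)|\le C(1+|x|)f(x)$;
\item[(c)] the law of $X_j$ given $X_0=x$ is within $C(1+|x|)e^{-cj}$ of the stationary law in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating $|X_{i+1}|\le(1-1/L)|X_i|+L+\sqrt L|\eta_{i+1}|$ shows that $|X_1|$ is stochastically smaller than
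$\sum_{j\ge0}(1-1/L)^j(L+\sqrt L|\eta_j|)$. Hence $\E e^{y|X_1|}\le e^{C(1+y^2)}$, and (a) follows from
H\"older's inequality.

The first two bounds in (b) follow from this tail estimate and from $f(x)=\E N_{v(X_1)}(x-b(X_1))$.
Splitting according to whether $|x-b(X_1)|\le M$ gives $|f'(x)|\le LMf(x)+Ce^{-M^2/4L}$. The choice
$M=C(1+|x|)$ gives the third bound.

For (c), the function $|x|$ satisfies a geometric drift inequality, and the transition density is bounded below on
compact sets, both uniformly over $\cD$. Harris' theorem \cite{HM} gives (c) with constants that depend only on
these two bounds.
\end{proof}

\begin{lemma}\label{lem:contrast}
In the settings of Theorems~\ref{thm:up} and~\ref{thm:lap}, with probability at least $1-Cn^{-1/2}$,
\begin{equation}\label{close}
|\Psi_{\hat\theta_n}(\bt)-\Psi_\theta(\bt)|\le C(1+|\bt|)^2n^{-1/10}\qquad\text{for all }\bt\in\R^3 .
\end{equation}
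\end{lemma}

\begin{proof}
Let $\hat\Psi$ be the average of the $e_{\mathbf Y_i}$. Lemma~\ref{lem:basic}(c), whose proof also applies to
Laplace innovations, gives $\E|\hat\Psi(\bt)-\Psi_\theta(\bt)|^2\le C/n$. For every $\theta'$ we have
$\mathbf P_nm_{\theta'}=\|\Psi_{\theta'}-\hat\Psi\|_\bullet^2-\|\hat\Psi\|_\bullet^2$. So
$D=\Psi_{\hat\theta_n}-\Psi_\theta$ satisfies $\|D\|_\bullet\le2\|\hat\Psi-\Psi_\theta\|_\bullet+n^{-1/2}$, and
$\PP(\|D\|_\bullet>n^{-1/4})\le Cn^{-1/2}$. Since $D$ is bounded and $C$-Lipschitz,
$\|D\|_\bullet^2\ge c|D(\bt)|^5(1+|\bt|)^{-6}$ for every $\bt$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

Put $r=\tilde\phi/\phi$, so that $\Phi=r(s)r(t)r(u)\tilde\Phi$. The function $r$ is $C^1$, does not vanish, and
satisfies $r(0)=1$, $r'(0)=0$ and $|r(t)|+|r'(t)|\le e^{o(t^2)}$. For $\tau>0$ the function
$r(\xi)e^{-\tau\xi^2/2}$ is therefore in the Sobolev space $H^1$, and equals $Q_\tau^*$ for some
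$Q_\tau\in\mathbb L_1$. Taking $u=0$ in \eqref{markov} gives
\[
\mu_s=r(s)\int e^{isx}\tilde f(x)\,Q_{\tilde v(x)}(\cdot-\tilde b(x))\,dx .
\]
Fix real $t,u$, put $q_u=e^{iub-u^2v/2}$, and define
\[
h(m,\tau)=\int e^{ity}\big[q_u(y)Q_\tau(y-m)-r(t)r(u)\tilde q_u(y)N_\tau(y-m)\big]\,dy .
\]
Let $\tau_0=\frac12\inf\tilde v$. For $\tau>\tau_0$ we have $h(\cdot,\tau)=N_{\tau-\tau_0}\star h(\cdot,\tau_0)$. Thus $h$
is bounded there, is analytic in $m$, and solves $2\partial_\tau h=\partial_m^2h$. By \eqref{markov}, the Fourier
transform of $\tilde f\,h(\tilde b,\tilde v)$ at $s$ is $\Phi/r(s)-r(t)r(u)\tilde\Phi=0$. As $\tilde f>0$, the function $h$
vanishes on the curve $\mathcal C=\{(\tilde b(x),\tilde v(x)):x\in\R\}$.

Choose $\tau_1>\max\{\tilde v(x):|\tilde b(x)|\le1\}$. Let $|m|\le1$ and let $B$ be a Brownian motion. The vertical ray
above $(m,\tau_1)$ misses $\mathcal C$. Together with the path $(m+B_a,\tau_1-a)$, $0\le a\le\tau_1-\tau_0$, this ray
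crosses the half-plane $\tau\ge\tau_0$ from top to bottom. By \textbf{A1}, $\mathcal C$ crosses it from left to right, so
the path meets $\mathcal C$. Optional stopping of the bounded martingale $h(m+B_a,\tau_1-a)$ gives $h(m,\tau_1)=0$. By
analyticity this holds for all real $m$.

Let $w^*$ be smooth with compact support. Then $e^{-it\cdot}w=Z\star N_{\tau_1}$ for a Schwartz function $Z$.
Integrating $h(\cdot,\tau_1)=0$ against $Z$ gives
\[
\int q_uw_t=r(u)\int\tilde q_uw,\qquad\text{where }w_t\in\mathbb L_1,\quad
w_t^*(\xi)=w^*(\xi)\frac{r(t+\xi)}{r(t)} .
\]
The right side does not depend on $t$. Translating $w$, we see that $q_u$ annihilates every translate of $w_t-w_0$.

Wiener's theorem \cite[Theorem~9.3]{Ru} states that if a bounded function annihilates all translates of an integrable
function, then its spectrum lies, up to sign, in the zero set of the Fourier transform of the latter. Hence the
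distribution $q_u^*$ is supported in
\[
G=\{\xi:\ r(t+\xi)=r(t)r(\xi)\text{ for all }t\},
\]
which is a closed subgroup of $\R$.

Suppose that $G\neq\R$. Then $G\subset(2\pi/P)\Z$ for some $P>0$. Since $q_u$ is bounded, $q_u^*$ contains no derivative
of a point mass, so $q_u$ has period $P$. This holds for all $u$, so $b$ is periodic, contrary to \textbf{A1}. Therefore
$G=\R$ and $r$ is an exponential. Since $r'(0)=0$, we get $r\equiv1$. Thus $\phi=\tilde\phi$ and $\Phi=\tilde\Phi$, and the law of
$(X_1,X_2)$ determines $b$ and $\sigma$.\qed

\subsubsection{Three lemmas}

The first lemma is the classical two-constants estimate.

\begin{lemma}\label{lem:two}
Let $\psi$ be holomorphic near $\{|z|\le T\}$, with $|\psi|\le M$ there and $|\psi|\le A\le M$ on $[-T,T]$. Then
\[
|\psi(z)|\le A\,(M/A)^{\min(2|\im z|/T,\ 3/5)}\qquad(|z|\le T/2).
\]
\end{lemma}

\begin{proof}
In each half-disc, the harmonic measure of the arc is $\frac2\pi\arctan\frac{2T|\im z|}{T^2-|z|^2}$. Apply the maximum
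principle to $\log|\psi|$.
\end{proof}

The second lemma allows division by $f^*$ in spite of its zeros.

\begin{lemma}\label{lem:div}
Assume \textbf{A3}. If $\psi$ is holomorphic on the disc $D$ with center $z$ and radius $\varrho$, then
\[
|\psi(z)|\le\exp\big(C(1+|z|/\varrho)^2(1+|z|+\varrho)^2\big)\sup_D|f^*\psi| .
\]
\end{lemma}

\begin{proof}
By subharmonicity, $\log|\psi(z)|$ is at most $\log\sup_D|f^*\psi|$ plus the mean of $\log^-|f^*|$ over $D$. Let
$D'\supset D$ be the disc with center $0$ and radius $T=|z|+\varrho$. Since $f^*(0)=1$, subharmonicity and
Lemma~\ref{lem:basic}(a) give $\int_{D'}\log^-|f^*|\le\int_{D'}\log^+|f^*|\le CT^2(1+T^2)$.
\end{proof}

From now on $\kappa\in(0,1/100]$ is fixed, and constants may depend on it. Let $W$ be an even probability density
supported in $[-1,1]$, with $W(0)>0$ and
\[
|W^*(\xi)|+|(W^*)'(\xi)|\le Ce^{-|\xi|^{1-\kappa}} .
\]
Any such density in a Gevrey class of order close enough to one will do \cite{In}. Put $K=W^*/(2\pi W(0))$ and
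$K_T(x)=TK(Tx)$. Then $\int K=1$, $|K(x)|\le Ce^{-|x|^{1-\kappa}}$, and for integrable $g$,
\begin{equation}\label{band}
\|K_T\star g\|_\infty\le C\int_{-T}^T|g^*| .
\end{equation}

The third lemma is a quantitative version of the heat equation argument in Section~\ref{pf:id}. Let
\[
\mathcal O=\{(m,\tau)\in\mathbb C^2:\ |\im m|\le1,\ \re\tau\ge3/(4L),\ |\tau|\le3L\}.
\]

\begin{lemma}\label{lem:heat}
Assume \textbf{A3} and fix $B,c_1>0$. The following holds for all large enough $\rho$, with $k=\rho^{1/2-\kappa}$. Let $h$ be
holomorphic near $\mathcal O$, with $2\partial_\tau h=\partial_m^2h$ and $|h|\le e^{Bk^2}(1+|m|)$ on $\mathcal O$. If
$g=f\,h(b,v)$ satisfies $|g^*|\le e^{-\rho}$ on $[-c_1\rho,c_1\rho]$, then
\[
|h(m,L)|\le e^{-Bk^2}\cosh(km)\qquad(m\in\R).
\]
\end{lemma}

\begin{proof}
The curve $(b,v)$ is the graph of $\Gamma=v\circ b^{-1}$. We have $1/L\le\Gamma\le L$, and $\Gamma'$ is bounded and Lipschitz.
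The function $H(m,\tau)=\cosh(km)e^{k^2\tau/2}$ also solves the heat equation. Let $A$ be the maximum of $|h|/H$ on the curve.
It is attained at some point $(b(x_0),v(x_0))$, because the ratio tends to zero at infinity. Optional stopping, as in
Section~\ref{pf:id}, gives
\begin{equation}\label{maxp}
|h(m,\tau)|\le AH(m,\tau)\qquad(m\in\R,\ \Gamma(m)\le\tau\le2L).
\end{equation}
It suffices to prove $A\le e^{-(B+L/2)k^2}$. Suppose that this fails.

We first bound the derivative of $h$ along the curve. Fix a real $m$ and put $H_m=H(m,\Gamma(m))$. For a suitable $C$, the
parabola $P(z)=\Gamma(m)+\Gamma'(m)z+Cz^2$ lies above $\Gamma(m+z)$ for real $z$. On a disc $|z|\le c$ we have
$|P(z)-P(0)|\le1/(4L)$, and we set
\[
\psi(z)=h(m+z,P(z))\exp\big(-k^2(P(z)-P(0))/2-k^2z^2\big).
\]
For real $z$, \eqref{maxp} and $k|z|\le1+k^2z^2$ give $|\psi|\le eAH_m$. On the disc, the growth bound on $h$ and the lower
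bound on $A$ give $|\psi|\le e^{Ck^2}AH_m$. By Lemma~\ref{lem:two}, $|\psi|\le CAH_m$ for $|z|\le k^{-2}$, so
$|\psi'(0)|\le Ck^2AH_m$. Since the parabola is tangent to the curve,
\begin{equation}\label{tang}
\Big|\frac d{dx}h(b(x),v(x))\Big|\le Ck^2AH(b(x),v(x))\qquad(x\in\R).
\end{equation}

The lower bound on $A$ also forces $|x_0|\le Ck$. Hence $|g(x_0)|\ge e^{-Ck^2}$ by Lemma~\ref{lem:basic}(b). Put
$M=AfH(b,v)$, so that $M(x_0)=|g(x_0)|$. On $[x_0-1,x_0+1]$, Lemma~\ref{lem:basic}(b) and \eqref{tang} give
$|(\log M)'|\le Ck^2$ and $|g'|\le Ck^2M$. Elsewhere we use $|g|\le e^{Ck^2}$. Together these bounds yield
\[
|g(x_0+y)-g(x_0)|\le Ck^2|y|\exp\big(Ck^2|y|^{1-\kappa}\big)\,|g(x_0)|\qquad(y\in\R).
\]
As $k^2=o(\rho^{1-\kappa})$, the decay of $K$ gives $|K_{c_1\rho}\star g(x_0)|\ge|g(x_0)|/2\ge e^{-Ck^2}$. By \eqref{band} the
left side is at most $C\rho e^{-\rho}$. This is impossible for large $\rho$.
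\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:up}}\label{pf:up}

The losses are bounded. We may therefore take $n$ large and work on the event \eqref{close}. Put $\tilde\theta=\hat\theta_n$ and
$\Lambda=(\log n)/11$, so that
\[
|\Psi-\tilde\Psi|\le e^{-\Lambda}\qquad\text{on }[-\Lambda,\Lambda]^3 .
\]
The rest of the proof is deterministic. In case (i) we choose $\kappa$ with $(1+30\kappa)\gamma<2$. Define
\[
\begin{array}{llll}
\text{case (i):}&\Lambda'=\Lambda,&\omega=c_0\sqrt\Lambda,&\Omega=\omega/4,\\[2pt]
\text{case (ii):}&\Lambda'=\Lambda/\log\Lambda,&\omega=\sqrt\Lambda/\log\Lambda,&\Omega=\omega^{1/(1+30\kappa)},
\end{array}
\]
and in both cases
\[
S=\Omega^{1+30\kappa},\qquad\omega_1=\Omega^{1/2+10\kappa}.
\]
Then $4\Omega\le\omega\le\Omega^2$ and $\Omega\le\omega_1^2=o(S)$. In case (i) we have $6\omega\le S\le\Lambda$, and
$|\phi|,|\tilde\phi|\ge e^{-\omega^2}$ on $[-S,S]$. In case (ii), $S=\omega$.

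Call a quantity \emph{negligible} if it is at most $\exp(C\omega^2-c\Lambda')$, with $c$ and $C$ independent of $c_0$. This property
is preserved under multiplication by $e^{C\omega^2}$. Only finitely many such bounds occur below. We take $c_0$ so small, and $n$ so
large, that each of them is less than $e^{-\omega^2}$.

We shall prove that the two hidden chains agree at all frequencies up to $\Omega$.

\medskip\noindent\emph{Step 1: elimination of the noise.}
Put
\[
\Delta(s,t,u)=\Phi(s,t,u)\tilde f^*(s)\tilde f^*(t)\tilde f^*(u)-\tilde\Phi(s,t,u)f^*(s)f^*(t)f^*(u).
\]
For real arguments,
\[
\phi(s)\phi(t)\phi(u)\Delta=\Psi(s,t,u)\tilde f^*(s)\tilde f^*(t)\tilde f^*(u)
-\tilde\Phi(s,t,u)\Psi(s,0,0)\Psi(t,0,0)\Psi(u,0,0).
\]
The right side vanishes when $\Psi$ is replaced by $\tilde\Psi$, so it is at most $4e^{-\Lambda}$ on $[-\Lambda,\Lambda]^3$. We claim that
\begin{equation}\label{Delta}
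\Delta\text{ is negligible for complex }|s|,|t|,|u|\le3\omega .
\end{equation}
In case (i), $\Delta$ is negligible on $[-6\omega,6\omega]^3$, and we apply Lemma~\ref{lem:two} in each variable, using
Lemma~\ref{lem:basic}(a). In case (ii), $|\phi|\ge1/2$ on a fixed interval $[-T_0,T_0]$, so the same argument gives
$|\Delta|\le Ce^{-c\Lambda}$ on the polydisc of radius $T_0/2$. Hadamard's three circles theorem on complex lines through the
origin, with radii $T_0/2$, $3\omega$ and $6\omega$, then gives \eqref{Delta}.

We now define two entire functions of $t$ with values in $\mathbb L_2(\Sigma)$, where $\Sigma$ carries its normalized length measure:
\[
\begin{array}{llll}
\text{case (i):}&\Sigma=[-S,S],&F_s(t)=\phi(s)\Phi(s,t,0),&\tilde F_s(t)=\tilde\phi(s)\tilde\Phi(s,t,0),\\[2pt]
\text{case (ii):}&\Sigma=\{|s|=3\omega\},&F_s(t)=\tilde f^*(s)\Phi(s,t,0),&\tilde F_s(t)=f^*(s)\tilde\Phi(s,t,0).
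\end{array}
\]
They are bounded by $e^{C\omega^2}$ for $s\in\Sigma$ and $|t|\le6\omega$. Moreover,
\begin{equation}\label{FF}
\tilde f^*(t)F_s(t)-f^*(t)\tilde F_s(t)\text{ is negligible for }s\in\Sigma,\ |t|\le3\omega .
\end{equation}
In case (ii) this expression is $\Delta(s,t,0)$. In case (i) and for real $t$, its product with $\phi(t)$ is
$\Psi(s,t,0)\tilde f^*(t)-\tilde F_s(t)\Psi(t,0,0)$. This again vanishes when $\Psi$ is replaced by $\tilde\Psi$, and we conclude with
Lemma~\ref{lem:two} in the variable $t$.

\medskip\noindent\emph{Step 2: $F$ and $\tilde F$ stay away from zero.}
Let $\cU$ be the union of the disc $\{|t|<\omega_1\}$ and of the two sectors $\{|t|<4\Omega,\ |\arg(\pm t)|<\pi/(4+\kappa)\}$. We claim that
\begin{equation}\label{nonzero}
\|F(t)\|\ge e^{-C\omega^2}\quad\text{and}\quad\|\tilde F(t)\|\ge e^{-C\omega^2}\qquad(t\in\cU).
\end{equation}
Fix $t\in\cU$ and put $G=fe^{itb-t^2v/2}$, so that $G^*(s)=\Phi(s,t,0)$. Let $x_0$ maximize $|G|$. Then
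$|G(x_0)|\ge|G(0)|\ge e^{-C\Omega^2}$, and the Gaussian decay of $f$ gives $|x_0|\le C\Omega$. The first order condition at $x_0$ and
Lemma~\ref{lem:basic}(b) give
\[
|\re(t^2)|\,|v'(x_0)|\le C\Omega .
\]
In the sectors $\re(t^2)\ge c|t|^2$, so $|t|^2|v'(x_0)|\le C\Omega$. In the disc, $|t|^2|v'(x_0)|\le C\omega_1^2$. Since $v'$ is Lipschitz,
in either case $|G'/G|\le C\omega_1^2$ for $|x-x_0|\le1/\Omega$.

Now $|G|\le|G(x_0)|$ everywhere and $\omega_1^2=o(S)$. Therefore $|K_S\star G(x_0)|\ge|G(x_0)|/2$, and \eqref{band} gives
\[
\int_{-S}^S|\Phi(s,t,0)|\,ds\ge e^{-C\omega^2}.
\]
In case (i) this proves the bound on $F$, because $|\phi|\ge e^{-\omega^2}$ on $\Sigma$. In case (ii), Lemma~\ref{lem:div} with
$\varrho=\omega$ and Cauchy's formula give $\sup_{|s|\le\omega}|\Phi(s,t,0)|\le e^{C\omega^2}\|F(t)\|$, with the same conclusion. The proof
for $\tilde F$ is identical.

\medskip\noindent\emph{Step 3: a holomorphic ratio.}
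By \eqref{FF}, $\tilde f^*(F_s\tilde F_{s'}-F_{s'}\tilde F_s)$ is negligible for $|t|\le3\omega$. By Lemma~\ref{lem:div}, so is
$F_s\tilde F_{s'}-F_{s'}\tilde F_s$ for $|t|\le\omega$. On $\cU$ put $r_0=\langle F,\tilde F\rangle/\|\tilde F\|^2$. We have
\[
\|F-r_0\tilde F\|^2\|\tilde F\|^2=\frac12\iint|F_s\tilde F_{s'}-F_{s'}\tilde F_s|^2,\qquad
\bar\partial r_0=\frac{\langle F-r_0\tilde F,\partial\tilde F\rangle}{\|\tilde F\|^2}.
\]
By \eqref{nonzero}, both $F-r_0\tilde F$ and $\bar\partial r_0$ are negligible on $\cU$. The function
\[
r(t)=r_0(t)-\frac1\pi\int_{\cU}\frac{\bar\partial r_0(z)}{t-z}\,d^2z
\]
is holomorphic on $\cU$, and $r-r_0$ is negligible. Hence $F-r\tilde F$ is negligible. From \eqref{nonzero} and \eqref{FF} we deduce that
\begin{equation}\label{marg}
e^{-C\omega^2}\le|r|\le e^{C\omega^2}\quad\text{and}\quad f^*-r\tilde f^*\text{ is negligible on }\cU .
\end{equation}

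Since $\cU$ is star-shaped, $r=e^p$ with $p$ holomorphic. The noises are centered, so a difference quotient of $\Psi-\tilde\Psi$ at the
origin gives $|\E X_1-\E\tilde X_1|\le Ce^{-\Lambda/2}$. By \eqref{marg}, $p(0)$ and $p'(0)$ are then negligible, for the right branch of the
logarithm. We subtract $p(0)+p'(0)t$ from $p$. This preserves \eqref{marg}, and now $p(0)=p'(0)=0$.

By \eqref{Delta} and \eqref{marg}, the product of $\Phi-r(s)r(t)r(u)\tilde\Phi$ with $\tilde f^*(s)\tilde f^*(t)\tilde f^*(u)$ is negligible on
$\cU^3$. Each point $z$ of $[-\Omega,\Omega]$ or of the unit disc is the center of a disc of radius $c(1+|z|)$ inside $\cU$. Applying
Lemma~\ref{lem:div} in each variable, we find that
\begin{equation}\label{key}
\Phi-r(s)r(t)r(u)\tilde\Phi\text{ is negligible for }s,t\in[-\Omega,\Omega]\text{ and complex }|u|\le1 .
\end{equation}

We record two bounds on $p$. Since $|\re p|\le C\omega^2$ on $\cU$,
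\begin{equation}\label{pglob}
|p^{(j)}|\le\Omega^5\quad(1\le j\le4)\quad\text{at all points of $\cU$ at distance at least $1$ from }\partial\cU .
\end{equation}
Next, \eqref{marg} and Lemma~\ref{lem:div} give $\re p\le C\omega_1^2$ for $|t|\le\omega_1/2$. By the Borel--Carath\'eodory inequality there is
a constant $C_1$ such that
\begin{equation}\label{ploc}
|p''|\le C_1\quad\text{and}\quad|p'''|\le C_1/\omega_1\qquad(|t|\le\omega_1/8).
\end{equation}

Exchanging the two models replaces $p$ by $-p$ and preserves \eqref{marg}--\eqref{ploc}. We may thus assume $\re p''(0)\le0$. For
$\sqrt\Omega\le\rho\le\Omega$, consider the property
\begin{equation}\tag{$H_\rho$}
-C_1t^2-1\le\re p(t)\le\frac{t^2}{4L}+1\qquad(-\rho\le t\le\rho).
\end{equation}
By \eqref{ploc} it holds for $\rho=\sqrt\Omega$. In Steps 4 to 6 we assume $(H_\rho)$. The constants there do not depend on $\rho$.

\medskip\noindent\emph{Step 4: the heat equation.}
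Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define the Schwartz function $Q$ by
$Q^*(\xi)=r(\xi)\chi(\xi/\rho)$. By $(H_\rho)$, \eqref{pglob} and four integrations by parts,
\begin{equation}\label{Qdecay}
|Q\star N_\tau(y-m)|+|N_\tau(y-m)|\le\Omega^C(1+|y-\re m|)^{-4}\qquad(y\in\R,\ (m,\tau)\in\mathcal O).
\end{equation}

For $|s|\le\rho$ put $d_s=\mu_s/r(s)-Q\star\tilde\mu_s$. By \eqref{key} with $u=0$, $d_s^*(\xi)$ is negligible for $|\xi|\le\rho/2$. For larger
$\xi$ we use $|\mu_s^*(\xi)|,|\tilde\mu_s^*(\xi)|\le e^{-\xi^2/2L}$ and $(H_\rho)$. This gives $\|d_s\|_\infty\le e^{C_1s^2-c\rho^2}$. Also
$|d_s(y)|\le e^{C_1s^2}\Omega^C(1+|y|)^{-4}$, by $|\mu_s|\le f$ and \eqref{Qdecay}. Combining the two bounds, we find $c_1>0$ such that
\[
\int(1+|y|)|d_s(y)|\,dy\le e^{-c\rho^2}\qquad(|s|\le c_1\rho).
\]

Let $k=\rho^{1/2-\kappa}$. For real $|t|\le k$ define
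\[
h_t(m,\tau)=\int e^{ity}\big[b(y)\,Q\star N_\tau(y-m)-r(t)\tilde b(y)N_\tau(y-m)\big]\,dy .
\]
This is a holomorphic solution of the heat equation, and $|h_t|\le e^{Ck^2}(1+|m|)$ on $\mathcal O$. The Fourier transform of
$\tilde f\,h_t(\tilde b,\tilde v)$ at $s$ equals
\[
\Big[\frac{(b\mu_s)^*(t)}{r(s)}-r(t)(\tilde b\tilde\mu_s)^*(t)\Big]-(bd_s)^*(t).
\]
The bracket is negligible. To see this, differentiate \eqref{key} at $u=0$ and use \eqref{markov} and $r'(0)=0$. So the whole expression is at most
$e^{-\rho}$ for $|s|\le c_1\rho$. By Lemma~\ref{lem:heat}, for any fixed $B$ and $n$ large,
\begin{equation}\label{hsmall}
|h_t(m,L)|\le e^{-Bk^2}\cosh(km)\qquad(m\in\R,\ |t|\le k).
\end{equation}

Let $V>L$ be a constant, to be chosen in Step 5. Define the probability density $w$ and the functions $w_t$ by
\[
w^*(\xi)=W^*(k\xi)e^{-V\xi^2/2},\qquad w_t^*(\xi)=w^*(\xi)\,\frac{Q^*(t+\xi)}{r(t)} .
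\]
We have $e^{-it\cdot}w=Z\star N_L$, where $Z^*(\xi)=W^*(k(\xi-t))\exp\big(L\xi^2/2-V(\xi-t)^2/2\big)$. Completing the square shows that $|Z|$ is at
most $e^{Ct^2}$ times the convolution of $k^{-1}W(\cdot/k)$ and $N_{V-L}$. Hence $\int|Z(m)|\cosh(km)\,dm\le e^{Ck^2}$. We integrate \eqref{hsmall}
against $Z$, divide by $r(t)$, and take $B$ large. This gives $|\int bw_t-\int\tilde bw|\le e^{-k^2}$, and therefore
\begin{equation}\label{bw}
\Big|\int b\,(w_t-w_0)\Big|\le2e^{-k^2}\qquad(|t|\le k).
\end{equation}

\medskip\noindent\emph{Step 5: $p$ is small at low frequencies.}
Put $a=\rho^{1-5\kappa}$. We claim that
\begin{equation}\label{low}
|p'(t)|\le e^{t^2-a}\qquad(t\in\R,\ t^2\le a).
\end{equation}
The idea is that $w_t$ is close to a translate of $w_0$ by $-ip'(t)$, and that an increasing drift detects translations.

Let $l=k^{1-3\kappa}$, so that $a\le l^2/100$ and $l\le\omega_1/8$. Let $t$ maximize $|p'(t)|e^{-t^2}$ over $[-l,l]$, and call the maximum $A$. If
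$A\le e^{-l^2/100}$, then \eqref{low} holds. Suppose that $A>e^{-l^2/100}$.

By \eqref{ploc}, $|p'(z)|\le C_1l$ for $|z|\le l$, so $|t|\le l/8$. Lemma~\ref{lem:two}, applied to $p'(z)e^{-z^2}$ with $T=l$ and $M=Ae^{2l^2}$, gives
\[
|p'(t+z)|\le|p'(t)|e^{5l|z|}\quad\text{and}\quad|p'(z)|\le|p'(t)|e^{5l|z|}\qquad(z\in\mathbb C,\ |z|\le l/4).
\]
Put
\[
g(\xi)=\frac1\xi\Big[\frac{Q^*(t+\xi)}{r(t)}-Q^*(\xi)\Big].
\]
For $|\xi|\le l/4$ this equals $(e^{p(t+\xi)-p(t)}-e^{p(\xi)})/\xi$, which is holomorphic on the disc of radius $l/4$. In particular $g(0)=p'(t)$. On that disc
the two exponents are bounded by $C_1l|\xi|$ and also by $|\xi||p'(t)|e^{5l|\xi|}$. Hence $|g(\xi)|\le2|p'(t)|e^{Cl|\xi|}$. Cauchy's estimate gives, for real
$|\xi|\le l/8$,
\[
|g'(\xi)|\le Cl|p'(t)|e^{Cl|\xi|},\qquad|g(\xi)-g(0)|\le Cl|\xi||p'(t)|e^{Cl|\xi|}.
\]
In this range $Cl|\xi|\le\frac12|k\xi|^{1-\kappa}$, because $l|\xi|/|k\xi|^{1-\kappa}\le k^{-\kappa}$. For $|\xi|\ge l/8\ge|t|$, $(H_\rho)$ and \eqref{pglob} give
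$|g|+|g'|\le\Omega^Ce^{C_2\xi^2}$, where $C_2$ does not depend on $V$. We choose $V=2C_2+L+400$.

With this choice, $D=w^*(g-g(0))$ satisfies
\[
k^{1/2}\|D\|_2+k^{-1/2}\|D'\|_2\le C\frac lk|p'(t)|+e^{-l^2}.
\]
The first term comes from $|\xi|\le l/8$ and the decay of $W^*$. The second comes from $|\xi|\ge l/8$ and the Gaussian factor. Define $J$ by $J^*=w^*g$. By
the Cauchy--Schwarz inequality with weight $1+y^2/k^2$,
\[
\|J-p'(t)w\|_1\le C\frac lk|p'(t)|+Ce^{-l^2}.
\]
Now $w_t-w_0=iJ'$, so \eqref{bw} reads $|\int b'J|\le2e^{-k^2}$. Since $1/L\le b'\le L$ and $w$ is a probability density,
\[
\frac{|p'(t)|}L\le\Big|p'(t)\int b'w\Big|\le2e^{-k^2}+C\frac lk|p'(t)|+Ce^{-l^2}.
\]
As $l/k\to0$, we get $A\le|p'(t)|\le Ce^{-l^2}$. This contradiction proves \eqref{low}.

\medskip\noindent\emph{Step 6: propagation along the sectors.}
By \eqref{low}, \eqref{ploc} and Lemma~\ref{lem:two}, $|p'|\le Ce^{-2a/5}$ for $|z|\le1/2$. The three circles theorem with radii $1/2$, $z_1=\omega_1/16$ and
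$\omega_1/8$ gives
\[
|p'(z)|\le e^{-a'}\quad(|z|\le z_1),\qquad a'=ca/\log\Omega .
\]
Let $\nu=2+\kappa$. On the region $z_1\le|z|\le3\Omega$, $|\arg z|\le\pi/(2\nu)$, we have $|p'|\le\Omega^5$ by \eqref{pglob}. The function
\[
U(z)=\Big(\frac{z_1}{|z|}\Big)^\nu\Big[1-\Big(\frac{|z|}{3\Omega}\Big)^{2\nu}\Big]\cos(\nu\arg z)
\]
is harmonic there. It is at most $1$ on the inner arc and vanishes on the rest of the boundary. Hence $|p'|\le\Omega^5e^{-a'U}$ on the region. For real $t$ with
$z_1\le t\le\min(2\rho,\Omega)$,
\[
a'U(t)\ge\frac{c\,\rho^{-1-6\kappa}\,\omega_1^{2+\kappa}}{\log\Omega}\ge\frac{c\,\Omega^{14\kappa}}{\log\Omega}.
\]
The same lower bound holds for $a'$ itself, and negative $t$ are treated in the same way. Integrating from the origin,
\begin{equation}\label{psmall}
|p|\le e^{-\Omega^\kappa}\quad\text{on the unit disc and for real }|t|\le\min(2\rho,\Omega).
\end{equation}
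In particular $(H_\rho)$ implies $(H_{\min(2\rho,\Omega)})$. By induction $(H_\Omega)$ holds, and so do \eqref{low} and \eqref{psmall} with $\rho=\Omega$.

\medskip\noindent\emph{Step 7: conclusion.}
By \eqref{key} and \eqref{psmall}, $|\Phi(0,t,u)-\tilde\Phi(0,t,u)|\le Ce^{-\Omega^\kappa}$ for real $|t|\le\Omega$ and complex $|u|\le1$. The derivatives of
$\Phi(0,t,u)$ of order $j=0,1,2$ at $u=0$ are $i^jl_j^*(t)$, where
\[
l_0=f,\qquad l_1=bf,\qquad l_2=(b^2+v)f .
\]
Thus $|l_j^*-\tilde l_j^*|\le Ce^{-\Omega^\kappa}$ on $[-\Omega,\Omega]$. By Lemma~\ref{lem:basic}(b), $\|l_j\|_{C^\beta}\le C$. So convolution with the kernel whose Fourier
transform is $\chi(\cdot/\Omega)$ changes $l_j$ and $\tilde l_j$ by at most $C\Omega^{-\beta}$. Therefore $\|l_j-\tilde l_j\|_\infty\le C\Omega^{-\beta}$. Since $f,\tilde f\ge c$ on
$[-R,R]$ and $v,\tilde v\ge1/L$,
\[
\|b-\tilde b\|_R+\|\sigma-\tilde\sigma\|_R\le C\Omega^{-\beta}.
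\]
This proves (i). It also proves (ii), because $\kappa$ can be taken arbitrarily small.

Finally, let $a=\Omega^{1-5\kappa}$. By \eqref{marg} and \eqref{low}, $|f^*-\tilde f^*|\le e^{-a/3}$ for $t^2\le a/2$. For all real $t$, both transforms are at most
$e^{-t^2/2L}$ in modulus. Hence $\|f-\tilde f\|_\infty\le e^{-ca}$, and the Gaussian tails give $|\Var X_1-\Var\tilde X_1|\le e^{-ca}$. A second difference of
$\Psi-\tilde\Psi$ at the origin and \textbf{A4} give $|\Var Y_1-\Var\tilde Y_1|\le Ce^{-\Lambda/3}$. The last assertion of the theorem follows on taking $\kappa$ small.\qed

\subsubsection{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor}}\label{pf:low}

\emph{The two noises.}
Let $\psi$ be smooth and odd, with $\psi=0$ on $[-1,1]$ and $\psi(t+\pi)=\psi(t)+\pi$. Expand
\[
e^{i\psi(t)}=\sum_{j\in\Z}a_je^{ijt}.
\]
The coefficients $a_j$ are real, decrease faster than any power, and sum to $1$. They vanish for even $j$, because $e^{i\psi(t+\pi)}=-e^{i\psi(t)}$.

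Let $\zeta^+$ have law $\lambda_j$ proportional to $(1+|j|/A)^{-5}$, $j\in\Z$. This sequence is a mixture of the sequences $e^{-y|j|}$, $y>0$, whose Fourier series
are positive. So its characteristic function is positive, continuous and periodic, and is at least some $c_*>0$. Next,
\[
\sum_ia_i\lambda_{j-i}\ge\lambda_j\Big(1-\sum_i|a_i|\big[(1+|i|/A)^5-1\big]\Big)\ge0
\]
if $A$ is large. Let $\zeta^-$ have the law $a\star\lambda$. Its characteristic function is that of $\zeta^+$ multiplied by $e^{i\psi}$. The two variables therefore have
all the stated properties.

\medskip\noindent\emph{The two chains.}
Let $e(x)=c_2h^\beta\cos(\pi x/h)$, and put
\[
b_\pm(x)=x/2\pm e(x),\qquad v_\pm(x)=1\pm e(x).
\]
For $c_2$ small, depending on $\beta$, these pairs satisfy \textbf{A3} with $L=4$, and $|e|\le1/4$. They are separated as claimed.

We split each Gaussian transition into two, with independent standard Gaussian variables $\eta_i'$ and $\eta_i''$:
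\[
Z_{i+1}=b_\pm(X_i)+\sqrt{v_\pm(X_i)-1/2}\;\eta'_{i+1},\qquad X_{i+1}=Z_{i+1}+\eta''_{i+1}/\sqrt2 .
\]
Given $Z_i=z$, the pair $(X_i,Z_{i+1})$ has density $F_\pm(x,z')=\Xi(x,z';\pm e(x))$, where
\[
\Xi(x,z';e)=N_{1/2}(x-z)\,N_{1/2+e}(z'-x/2-e).
\]
For odd $j$ we have $e(x-jh)=-e(x)$. Hence
\[
D(x,z'):=\sum_ja_jF_-(x-jh,z')-F_+(x,z')=\sum_ja_j\Xi(x-jh,z';e(x))-\Xi(x,z';e(x)).
\]

For a fixed value $e\in[-1/4,1/4]$, the function $\Xi(\cdot,z';e)$ is $N_{5/8+e}(z'-z/2-e)$ times a Gaussian density with variance at least $1/3$. The map
$g\mapsto\sum_ja_jg(\cdot-jh)-g$ is the Fourier multiplier $e^{i\psi(h\xi)}-1$, which vanishes for $|\xi|\le1/h$. Therefore
\[
\int|D(x,z')|\,dz'\le Ce^{-1/(6h^2)}\qquad\text{for every }x .
\]
The same integral is also at most $N_{1/2}(x-z)+\sum_j|a_j|N_{1/2}(x-jh-z)\le C(1+|x-z|)^{-4}$. Taking the geometric mean of the two bounds and integrating in $x$,
\[
\|D\|_1\le Ce^{-1/(12h^2)}=Cn^{-2}.
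\]

The sequence $(X_i+h\zeta_i^\pm,Z_{i+1})$ is a Markov chain. The difference of its two transition densities is $\sum_j\lambda_jD(x-jh,z')$, whose $\mathbb L_1$ norm
is at most $Cn^{-2}$, uniformly in $z$. Start both chains from $Z_{-n}=0$. Their laws up to time $n$ are then within $C/n$ of each other in total variation. By
Lemma~\ref{lem:basic}(c), replacing this start by the stationary one changes each law of $(X_i+h\zeta^\pm_i)_{1\le i\le n}$ by at most $Ce^{-cn}$. Adding the same
independent noise $\varepsilon^0_i$ to both samples cannot increase the distance. This proves Theorem~\ref{thm:low}.

\medskip\noindent\emph{The corollary.}
Let $\varepsilon^0$ have characteristic function $\phi_0$. For large $L$, both noises $\varepsilon^0+h\zeta^\pm$ belong to $\cN[\phi_0]$. By Le Cam's two-point argument,
every estimator has $\mathbb L_1([-1,1])$ risk at least $c(\log n)^{-\beta/2}$ in one of the two models, for $b$ and for $\sigma$. The upper bounds are those of
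Theorem~\ref{thm:up}, applied with a larger $L$ if necessary.\qed

\subsubsection{Proof of Theorem~\ref{thm:lap}}\label{pf:lap}

Let $g$ be the Laplace density, so that $g^*(u)=(1+u^2/2)^{-1}$. In this model
\[
\Phi(s,t,u)=g^*(u)\big(e^{iub}\mu_s\big)^*(t),\qquad\mu_s=\int e^{isx}f(x)\,g(\cdot-b(x))\,dx .
\]
The moments of $X_1$ are uniformly bounded. From $f(x)=\E g(x-b(X_1))$ we see that $f$ and $bf$ are bounded and Lipschitz, and that $f\ge c$ on any fixed compact set.
Also $\|e^{iub}\mu_s\|_{H^1}\le C(1+|u|)$.

We work on the event \eqref{close}, with $\tilde\theta=\hat\theta_n$. Put $r=\tilde\phi/\phi$, so that $L^{-2}\le|r|\le L^2$. Let $\mathcal R$ be the Fourier multiplier with
symbol $r$ on $\mathbb L_2$. Take $T=n^{c'}$, with $c'>0$ small in terms of $d$. We use \eqref{close} for $|t|\le T$ and the $H^1$ bound for $|t|>T$. This gives
\[
\big\|e^{iub}\mu_s-r(s)r(u)\mathcal R(e^{iu\tilde b}\tilde\mu_s)\big\|_2\le CT^{-1/2}\qquad(|s|,|u|\le T^{1/2}).
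\]
Define the uniformly bounded operators $A_u=e^{iub}\mathcal R-r(u)\mathcal Re^{iu\tilde b}$. The last bound, taken at $u$ and at $0$, yields
$\|A_u\tilde\mu_s\|_2\le CT^{-1/2}$.

The $\mathbb L_2$-valued function $x\mapsto\tilde f(x)A_ug(\cdot-\tilde b(x))$ is Lipschitz, and its Fourier transform is $A_u\tilde\mu_s$. Smoothing it with $K_{T^{1/4}}$ and
using \eqref{band} shows that its norm is at most $CT^{-1/4}$. Hence $\|A_ug(\cdot-m)\|_2\le CT^{-1/4}$ for $|m|\le1$. If $w$ is supported in $[-1,1]$ and has a Lipschitz
derivative, then $w=g\star(w-w''/2)$. Therefore
\[
\|A_uw\|_2\le CT^{-1/4}\|w-w''/2\|_1\qquad(|u|\le T^{1/2}).
\]

Fix such a function $w\ne0$. Direct expansion gives
\[
A_{u+u'}w-e^{iub}A_{u'}w-r(u')A_u(e^{iu'\tilde b}w)=\big[r(u)r(u')-r(u+u')\big]\,\mathcal R\big(e^{i(u+u')\tilde b}w\big).
\]
The last factor has norm at least $L^{-2}\|w\|_2$. So $|r(u+u')-r(u)r(u')|\le CT^{-1/4}$ for $|u'|\le1$ and $|u|\le T^{1/2}-1$. The noises are centered, so
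$|r(u')-1|\le Cu'^2$. Moving from $0$ to $u$ in steps of length at most $T^{-1/8}$, we get $|r(u)-1|\le C(1+|u|)T^{-1/8}$.

It follows that $|\Phi(0,t,u)-\tilde\Phi(0,t,u)|\le CT^{-1/16}$ for $|t|,|u|\le T^{1/16}$. We have $f^*(t)=\Phi(0,t,0)$ and
\[
(bf)^*(t)=\frac{\Phi(0,t,u)-\Phi(0,t,0)}{iu}+O(|u|).
\]
Take $u=T^{-1/32}$ and smooth with $K_{T^{1/64}}$. This gives $\|f-\tilde f\|_\infty+\|bf-\tilde b\tilde f\|_\infty\le CT^{-1/64}$, and hence
$\|b-\tilde b\|_R\le CT^{-1/64}$. The loss is bounded and \eqref{close} fails with probability at most $Cn^{-1/2}$, which completes the proof.\qed

\end{document}
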